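# A short proof that c-optimal solutions of variational problems are agreeable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous infinite horizon variational problems whose integrand is coercive, is convex and continuously differentiable in the velocity, and has the asymptotic turnpike property. We give a short proof that c-optimal, agreeable and strongly agreeable functions coincide. Zaslavski established this equivalence under additional smoothness, convexity and growth assumptions. Our proof exchanges the tails of two curves and corrects their durations by a small change of speed. The only result it quotes is Tonelli's compactness and semicontinuity theorem.

**Mathematics Subject Classification (2010).** 49J99.

**Keywords.** Agreeable function, asymptotic turnpike property, c-optimal function, change of time, infinite horizon problem.

## 1. Introduction

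This paper compares two notions of optimality on $[0,\infty)$ for the cost

$$I^f(T_1,T_2,v)=\int_{T_1}^{T_2} f\big(v(t),v'(t)\big)\,dt,$$

where $v$ is a *curve*, that is, a (locally) absolutely continuous function with values in $\mathbb R^n$. The first notion, c-optimality, requires minimality between fixed endpoints, as for the ground states of [1]. The second, agreeability, comes from economics [7]. It requires each initial piece of the curve to extend to an almost optimal solution of every sufficiently long problem with a free right endpoint. Zaslavski [17] proved that the two notions coincide for a class of smooth integrands with the asymptotic turnpike property. Our purpose is to prove his theorem directly.

We use the setting of [17]. Let $B_M$ be the closed ball of radius $M$ about the origin of $\mathbb R^n$. Fix $a>0$ and an increasing function $\psi:[0,\infty)\to[0,\infty)$ which tends to infinity. The space $\mathscr A$ consists of the continuous functions $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ with three properties:

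- **A(i)** $f(x,y)$ is convex in $y$.
- **A(ii)** $f(x,y)\ge\max\{\psi(|x|),\psi(|y|)|y|\}-a$.
- **A(iii)** Given $M,\varepsilon>0$, there are $\Gamma,\delta>0$ such that $|f(x_1,y_1)-f(x_2,y_2)|\le\varepsilon\max_i f(x_i,y_i)$ whenever $|x_i|\le M$, $|y_i|\ge\Gamma$ and $|x_1-x_2|,|y_1-y_2|\le\delta$.

A base of neighborhoods of $f$ is formed by the sets $\mathscr U_k(f)$, $k=1,2,\dots$, of those $g\in\mathscr A$ for which

$$|f-g|\le \frac1k\ \text{ on } B_k\times B_k,\qquad \Big(\frac{|f|+1}{|g|+1}\Big)^{\pm1}\le 1+\frac1k\ \text{ on } B_k\times\mathbb R^n. \tag{1.1}$$

Let $U^f(0,T,x,y)$ be the infimum of $I^f(0,T,u)$ over curves with $u(0)=x$ and $u(T)=y$. Let $\sigma^f(0,T,x)$ be the infimum when only $u(0)=x$ is prescribed. For curves on $[0,\infty)$ put

$$J(u)=\liminf_{T\to\infty}T^{-1}I^f(0,T,u),\qquad \mu(f)=\inf_u J(u).$$

All these infima are finite, and $\mu(f)\ge -a$. A curve $v:[0,\infty)\to\mathbb R^n$ is called

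- *$(f)$-good* if $I^f(0,T,v)-\mu(f)T$ is a bounded function of $T$;
- *c-optimal* with respect to $f$ if it is bounded and $I^f(0,T,v)=U^f(0,T,v(0),v(T))$ for all $T>0$;
- *strongly $(f)$-agreeable* if, given $T_0,\varepsilon>0$, one can find $T_\varepsilon>T_0$ and a neighborhood $\mathscr U$ of $f$ such that, for all $T>T_\varepsilon$ and $g\in\mathscr U$, some curve $u$ on $[0,T]$ satisfies
$$u=v\ \text{ on }[0,T_0],\qquad I^g(0,T,u)\le\sigma^g(0,T,v(0))+\varepsilon; \tag{1.2}$$
- *$(f)$-agreeable* if the preceding condition holds with $\mathscr U$ replaced by $\{f\}$.

Write $\Omega(v)$ for the set of limit points of $v(t)$ as $t\to\infty$. The integrand $f$ has the *asymptotic turnpike property* (ATP) if $\Omega(v)$ does not depend on the choice of the $(f)$-good curve $v$.

**Theorem 1.1.** *Suppose that $f\in\mathscr A$ has ATP and that $\partial f/\partial y$ exists and is continuous on $\mathbb R^{2n}$. For a curve $v:[0,\infty)\to\mathbb R^n$ the following are equivalent:*

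1. *$v$ is strongly $(f)$-agreeable;*
2. *$v$ is $(f)$-agreeable;*
3. *$v$ is c-optimal with respect to $f$.*

Theorem 1.4 of [17] is this statement for a subclass $\mathscr M\subset\mathscr A\cap C^1(\mathbb R^{2n})$. Members of $\mathscr M$ must also have $\partial f/\partial y$ of class $C^1$, a positive definite Hessian in $y$, and first derivatives obeying certain growth bounds. Theorem 1.1 therefore contains that theorem in full. Our argument does not use A(iii) either.

The substantial implication is $3\Rightarrow1$. Its proof in [17], the only earlier one known to us, starts from a representation formula for $U^f$ and shows that c-optimal functions are "perfect", extending a result of [11]. It then invokes a turnpike theorem that is uniform in the integrand [15], a lemma on connecting points near the turnpike [16], and several existence, boundedness and continuity results [13], [14].

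We replace this chain by one exchange argument. By ATP, the curve $v$ and an almost optimal curve for a long horizon pass close to a common point, possibly at different times. We exchange their tails there. The difference in time is then absorbed along the tails at an arbitrarily small cost. Since $v$ is minimal, the new curve that ends like $v$ gains nothing. Hence the new curve that begins like $v$ loses almost nothing.

The ingredients have a history. Exchanging pieces of minimizers goes back to Morse [12] and is central in [1], and [17] also joins $v$ to a finite horizon minimizer. Small changes of speed along critical curves were used by Davini and Siconolfi [5] and by Ishii [8] to extend Fathi's convergence theorem [6]. As far as we recall, rescaling of time also underlies the results of [15], [16] just mentioned, and we claim no novelty for the device itself. For Tonelli Lagrangians on compact manifolds, Bernard [2] studies limits of minimizers of perturbed problems and relates minimality to convergence of the Lax–Oleinik semigroup. Khlopin [9] characterizes agreeable controls under the assumption that the finite horizon value functions have a locally Lipschitz limit.

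Section 2 states the result on changes of time (Theorem 2.1). Section 3 recalls Tonelli's theorem and proves three elementary bounds. Theorems 2.1 and 1.1 are proved in Sections 4 and 5, respectively.

## 2. Changes of time

Given $f\in\mathscr A$, put $\mu=\mu(f)$ and $F=f-\mu$, and define the normalized cost

$$\Lambda(T_1,T_2,u)=\int_{T_1}^{T_2}F\big(u(t),u'(t)\big)\,dt.$$

We write $\Lambda(u)$ when the integral extends over the whole domain of $u$. Translation in time does not affect costs, and costs add under concatenation.

The next theorem says that the duration of a long bounded curve of bounded normalized cost can be changed by a bounded amount almost for free.

**Theorem 2.1.** *Let $f\in\mathscr A$ have a continuous derivative $\partial f/\partial y$, and let $M,D,\tau_0,\varepsilon>0$. There is $L_0>\tau_0$ with the following property. If $L\ge L_0$, $|\tau|\le\tau_0$, and a curve $u:[0,L]\to B_M$ satisfies $\Lambda(u)\le D$, then some curve $\tilde u:[0,L+\tau]\to B_M$ with the same endpoints satisfies*

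$$\Lambda(\tilde u)\le\Lambda(u)+\varepsilon.$$

Neither ATP nor minimality of $u$ is assumed. Consequently we shall need no Euler–Lagrange equation and no regularity theory.

## 3. Auxiliary results

We first recall Tonelli's theorem; see [3], Chapter 3.

**Proposition 3.1.** *Let $f\in\mathscr A$ have a continuous derivative $\partial f/\partial y$. If curves $w_k:[0,S]\to B_M$ satisfy $\limsup_k I^f(0,S,w_k)<\infty$, then a subsequence converges uniformly to a curve $w$ with $I^f(0,S,w)\le\limsup_k I^f(0,S,w_k)$.*

The remaining three propositions are known in substance. See [14], Theorem 1.3, for the first and [13], Proposition 5.2, for the last; the second is a standard patching estimate (compare [10]). We prove all three.

Call a curve $w$ on $[0,T]$ *$(g,\varepsilon)$-optimal* if $I^g(0,T,w)\le\sigma^g(0,T,w(0))+\varepsilon$. Replacing an initial piece of such a curve by a competitor shows that

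$$I^g(0,S,w)\le U^g\big(0,S,w(0),w(S)\big)+\varepsilon,\qquad 0<S\le T. \tag{3.1}$$

Call a family $\mathscr G\subset\mathscr A$ *locally bounded* if its members are uniformly bounded on each bounded subset of $\mathbb R^{2n}$.

**Proposition 3.2.** *Let $\mathscr G$ be locally bounded and let $r\ge0$. There is $M>r$ such that, for all $g\in\mathscr G$ and $T>0$, every $(g,1)$-optimal curve $w$ on $[0,T]$ with $|w(0)|\le r$ lies in $B_M$.*

*Proof.* Write $G=g-g(0,0)$. Averaging the two bounds in A(ii), we find $b>0$, independent of $g\in\mathscr G$, such that

$$G(x,y)\ge\tfrac12\psi(|x|)+|y|-b.$$

Choose $R\ge r$ with $\psi(R)\ge2b$. Then $G\ge|y|-b$ everywhere, and $G\ge|y|$ when $|x|\ge R$. Let $K$ bound $|G|$ on $B_R\times B_R$ for all $g\in\mathscr G$.

Fix $t_0\in[0,T]$. Let $s$ be the last time in $[0,t_0]$ at which $w\in B_R$. Let $t$ be the first time in $[t_0,T]$ such that $t\ge s+2$ and $w(t)\in B_R$; if there is none, put $t=T$. Since $|w|>R$ on the (possibly empty) interval $(s+2,t)$,

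$$\int_s^tG(w,w')\ge\int_s^t|w'|-2b\ge|w(t_0)|-R-2b.$$

Now replace $w$ on $[s,t]$ by the following curve. It moves linearly from $w(s)$ to $0$ in unit time and rests there. In the first case it moves linearly to $w(t)$ during the last unit of time. In the second case it is simply stopped at time $T$.

The integral of $G$ along this curve is at most $2K$. As $w$ is $(g,1)$-optimal, $\int_s^tG(w,w')\le2K+1$. Thus $M=R+2b+2K+1$ will do. ∎

**Proposition 3.3.** *Let $\mathscr G$ be locally bounded, $f\in\mathscr G$ and $M>0$. There is $C>0$ such that, for every $T>0$ and every curve $u:[0,T]\to B_M$:*

(i) *$U^g(0,T,x,y)\le I^g(0,T,u)+C$ whenever $T\ge2$, $g\in\mathscr G$ and $x,y\in B_M$;*

(ii) *$\Lambda(u)\ge-C$.*

*Proof.* Replace $u$ on $[0,1]$ and on $[T-1,T]$ by linear pieces, so that it starts at $x$ and ends at $y$. The new pieces have uniformly bounded cost, and each removed piece had cost at least $-a$. This proves (i).

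Repeating a loop periodically shows that $U^f(0,T,0,0)\ge\mu T$. So (ii) follows from (i) when $T\ge2$. When $T<2$ we have $\Lambda(u)\ge-2(a+\mu)$, and we enlarge $C$ accordingly. ∎

**Proposition 3.4.** *If $f\in\mathscr A$ and $v$ is c-optimal with respect to $f$, then $v$ is $(f)$-good.*

*Proof.* Take $M$ from Proposition 3.2 with $\mathscr G=\{f\}$ and $r=\sup|v|$, and then $C$ from Proposition 3.3. Fix $T\ge2$ and put $m=I^f(0,T,v)-C$. By c-optimality and Proposition 3.3(i), every curve of duration $T$ in $B_M$ costs at least $m$.

An $(f,1)$-optimal curve on $[0,S]$ starting at $v(0)$ lies in $B_M$. Cutting it into pieces of duration $T$ and a remainder gives

$$\sigma^f(0,S,v(0))+1\ge\lfloor S/T\rfloor\, m-aT.$$

Hence $J(u)\ge m/T$ for all curves $u$ starting at $v(0)$. The same bound holds for every curve, because attaching an initial segment does not change $J$. Therefore $m\le\mu T$, that is, $\Lambda(0,T,v)\le C$ for $T\ge2$.

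Proposition 3.3(ii) gives the lower bound $-C$ for all $T$. It also gives $\Lambda(0,T,v)\le\Lambda(0,2,v)+C$ for $T<2$. ∎

## 4. Proof of Theorem 2.1

By A(ii) there are $c\ge1$ and $R>0$ such that $F\ge-c$ everywhere and $F(x,y)\ge c$ for $|y|>R$. Let

$$Q=\{t\in[0,L]:|u'(t)|\le R\},\qquad \ell=\operatorname{mes}Q.$$

From $D\ge\Lambda(u)\ge c(L-\ell)-c\ell$ we get $\ell\ge(L-D)/2$. By taking $L_0$ large we may thus assume that $\ell\ge\max\{4,2\tau_0\}$.

We change the speed of $u$ on $Q$ only. For $|\delta|\le1/2$ the function

$$\theta(t)=t+\delta\operatorname{mes}\big(Q\cap[0,t]\big)$$

is an increasing bi-Lipschitz map of $[0,L]$ onto $[0,L+\delta\ell]$. So $u_\delta=u\circ\theta^{-1}$ is a curve in $B_M$ with the same endpoints as $u$. Put $\Phi(x,y,\delta)=(1+\delta)F\big(x,y/(1+\delta)\big)$. A change of variables gives

$$\Lambda(u_\delta)-\Lambda(u)=\int_Q\big[\Phi(u,u',\delta)-\Phi(u,u',0)\big]\,dt.$$

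The derivative $\partial\Phi/\partial\delta$ is continuous on the compact set $B_M\times B_R\times[-\frac12,\frac12]$. Let $\omega$ be its modulus of continuity there; it does not depend on $u$ or $L$. Let $e$ be the mean value of $(\partial\Phi/\partial\delta)(u,u',0)$ over $Q$. Then

$$\big|\Lambda(u_\delta)-\Lambda(u)-\delta\ell e\big|\le|\delta|\,\ell\,\omega(|\delta|). \tag{4.1}$$

We use (4.1) twice. First take $\delta=\pm\ell^{-1/2}$, with the sign chosen so that $\delta e\le0$. By Proposition 3.3(ii), $\Lambda(u_\delta)-\Lambda(u)\ge-C-D$, where $C$ depends only on $f$ and $M$. Hence

$$|e|\le(C+D)\ell^{-1/2}+\omega(\ell^{-1/2}).$$

Next take $\delta=\tau/\ell$. The curve $u_\delta$ has duration $L+\tau$, and

$$\Lambda(u_\delta)-\Lambda(u)\le\tau_0\Big[(C+D)\ell^{-1/2}+\omega(\ell^{-1/2})+\omega(\tau_0/\ell)\Big].$$

Since $\ell\ge(L_0-D)/2$, the right side is at most $\varepsilon$ when $L_0$ is large enough. ∎

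(The number $-e$ is the mean over $Q$ of the energy $y\cdot\partial F/\partial y-F$. Its smallness is an elementary counterpart of Carneiro's theorem [4] that minimizing measures lie on the critical energy level.)

## 5. Proof of Theorem 1.1

The implication $1\Rightarrow2$ is immediate.

**Proof that $2\Rightarrow3$.** This is the argument of [17]. Take $M$ from Proposition 3.2 with $\mathscr G=\{f\}$ and $r=|v(0)|$. For any $T_0>0$ and $\varepsilon\in(0,1)$, the restriction of $v$ to $[0,T_0]$ is an initial piece of an $(f,\varepsilon)$-optimal curve. Hence it lies in $B_M$, and by (3.1) its cost is at most $U^f(0,T_0,v(0),v(T_0))+\varepsilon$. Since $T_0$ and $\varepsilon$ are arbitrary, $v$ is c-optimal.

**Proof that $3\Rightarrow1$.** Suppose that $v$ is c-optimal but not strongly agreeable. Then there are $T_0,\varepsilon>0$, integrands $g_k\in\mathscr U_k(f)$ and times $T_k>T_0+k$ such that

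$$\text{no $(g_k,\varepsilon)$-optimal curve on $[0,T_k]$ coincides with $v$ on $[0,T_0]$.} \tag{5.1}$$

Choose $(g_k,1/k)$-optimal curves $w_k$ on $[0,T_k]$ with $w_k(0)=v(0)$. By (1.1), the family $\mathscr G=\{f,g_1,g_2,\dots\}$ is locally bounded. By Proposition 3.2, $v$ and all the $w_k$ lie in one ball $B_M$. Take $C$ from Proposition 3.3. By Proposition 3.4 we may enlarge it so that $\Lambda(0,S,v)\le C$ for all $S$.

*Step 1. Comparison of $g_k$ with $f$.* If $k\ge M$ and $k\psi(k)\ge a$, then

$$|g_k-f|\le k^{-1}\big(1+a+\min\{f,g_k\}\big)\quad\text{on }B_M\times\mathbb R^n.$$

For $|y|\le k$ this follows from the first condition in (1.1). For $|y|>k$ it follows from the second, since both integrands are then nonnegative by A(ii). Consequently, for fixed $S$ and any curves $u_k:[0,S]\to B_M$,

$$I^{g_k}(0,S,u_k)-I^f(0,S,u_k)\to0 \tag{5.2}$$

provided that one of the two terms is bounded above for large $k$.

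*Step 2. A good limit.* Fix $S\ge2$. For large $k$, (3.1) and Proposition 3.3(i) give

$$I^{g_k}(0,S,w_k)\le I^{g_k}(0,S,v)+C+1/k.$$

Applying (5.2) first to $v$ and then to $w_k$, we obtain

$$\limsup_{k\to\infty}\Lambda(0,S,w_k)\le 2C. \tag{5.3}$$

By Proposition 3.1 and a diagonal argument, we may pass to a subsequence along which $w_k$ converges locally uniformly to a curve $w:[0,\infty)\to B_M$ with $\Lambda(0,S,w)\le2C$ for all $S\ge2$. Together with Proposition 3.3(ii), this shows that $w$ is $(f)$-good.

Let $K=\max_{B_M\times B_1}|F|$ and $\eta=\varepsilon/(4K+4)$. The curves $v$ and $w$ are bounded and good, so ATP gives $\Omega(v)=\Omega(w)\ne\emptyset$. We can therefore fix $s,t>T_0$ with $|v(s)-w(t)|<\eta$. For large $k$,

$$d_k:=|v(s)-w_k(t)|<\eta.$$

The segment between $v(s)$ and $w_k(t)$, traversed at unit speed in either direction, lies in $B_M$. It has duration $d_k$ and normalized cost at most $K\eta$.

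*Step 3. Exchange of tails.* Take $L_0$ from Theorem 2.1 with $D=3C+1$, $\tau_0=|s-t|+\eta$, and $\eta$ in place of $\varepsilon$. Fix $S=\max\{s,t\}+L_0+2$. By (5.3) and Proposition 3.3(ii), for large $k$ we have $T_k>S$ and

$$\Lambda(s,S,v)\le D,\qquad\Lambda(t,S,w_k)\le D.$$

So Theorem 2.1 applies to both tails $v|_{[s,S]}$ and $w_k|_{[t,S]}$. Define two curves in $B_M$:

- $u_k$ follows $v|_{[0,s]}$, then the segment to $w_k(t)$, then $w_k|_{[t,S]}$ with its duration changed by $\tau=t-s-d_k$;
- $z_k$ follows $w_k|_{[0,t]}$, then the segment to $v(s)$, then $v|_{[s,S]}$ with its duration changed by $\tau=s-t-d_k$.

Both have duration exactly $S$. The two segments and the two changes of time add at most $2K\eta+2\eta=\varepsilon/2$ to the total normalized cost. Thus

$$\Lambda(u_k)+\Lambda(z_k)\le\Lambda(0,S,v)+\Lambda(0,S,w_k)+\varepsilon/2.$$

The curve $z_k$ joins $v(0)$ to $v(S)$ in time $S$, so $\Lambda(z_k)\ge\Lambda(0,S,v)$ by c-optimality. It follows that

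$$I^f(0,S,u_k)\le I^f(0,S,w_k)+\varepsilon/2.$$

By (5.3) both sides are bounded above for large $k$. Hence (5.2) yields

$$I^{g_k}(0,S,u_k)\le I^{g_k}(0,S,w_k)+\varepsilon/2+o(1).$$

Since $u_k(S)=w_k(S)$, we may continue $u_k$ by $w_k$ on $[S,T_k]$. The resulting curve coincides with $v$ on $[0,T_0]$, and

$$I^{g_k}(0,T_k,u_k)\le\sigma^{g_k}\big(0,T_k,v(0)\big)+\varepsilon/2+o(1).$$

For large $k$ this contradicts (5.1), and the proof is complete. ∎
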